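\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern,fullpage,cite}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\n}[1]{\|#1\|}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\varepsilon}
\newcommand{\x}{\bar x}
\newcommand{\hx}{\hat x}
\newcommand{\hy}{\hat y}
\newcommand{\hz}{\hat z}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{The primal-dual linesearch has smoothed complexity\\
polylogarithmic in the number of constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
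\maketitle

\begin{abstract}
The linesearch of Malitsky and Pock removes the operator norm from the
input of the primal-dual algorithm. We show that, under random
perturbations of the data, it also removes this norm from the complexity.
Take any convex program with $d$ variables and $n$ convex constraints, and
perturb only its linear cost and right-hand sides. With high probability,
if there is a saddle point of size $R$, the last iterate converges
linearly, at a rate that does not depend on $n$. The iteration bound is
polynomial in $d$, the dimension of a single constraint, and the ratio of
$R$ to the noise level. For solvable linear programs with Gaussian noise
of size $\nu$ in all data, we obtain
$\mathrm{poly}(d,\log n,1/\nu)\log(1/\e)$ iterations, with no condition
number in the bound. Fixed steps that obey the classical norm condition
can need $\Omega(\sqrt n)$ iterations, for every step ratio and every
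diagonal preconditioner computed from the matrix. Without noise, the
linesearch can need $\Omega(\sqrt n)$ iterations as well.
\end{abstract}

\bigskip

This work asks how much the primal-dual algorithm (PDA) of \cite{CP} gains
from a linesearch. For a problem with linear operator $A$, the classical
rule for the primal and dual steps is $\tau\sigma\n A^2\le1$. Malitsky and
Pock \cite{MP} replaced it by a test that involves only two consecutive
dual iterates. Their method, PDAL, had two purposes: to avoid computing
$\n A$, and to converge faster by taking longer steps. Their theorems
achieve the first. For the second they give experiments, while their lower
bound on the steps is of order $1/\n A$, so the a priori rate is that of
PDA. A similar gap exists in linear programming. The solver PDLP was
introduced with adaptive steps \cite{PDLP}, whereas the complexity theory
of the underlying method uses steps limited by the norm \cite{AHLL,XF}.

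The difference matters most when there are many constraints. If $A$ has
$n$ normalized rows, then $\n A$ can be as large as $\sqrt n$, even for a
problem in one variable. We prove that PDAL does not pay this price once
the data are slightly random. Our setting is a convex program with $d$
variables and $n$ constraints $A_ix-b_i\in Q_i\subset\R^q$. The objective,
the convex sets $Q_i$ and the matrices $A_i$ are arbitrary. The vectors
$b_i$ and a linear term in the objective carry noise of scale $\gamma$.
With probability at least $1-2p$, if there is a saddle point of size at
most $R$, then the last iterate is within $\e\le R$ of it after
\begin{equation}\label{intro}
 O\Bigl(\frac{R^3}{\gamma^3}
   +\frac{q^3m^4}{p^2}\,\frac{R^2}{\gamma^2}\log\frac{2R}{\e}\Bigr)
 \quad\text{iterations},\qquad
 m=\Bigl\lceil d\log\frac{2R}{\gamma}+\log\frac2p\Bigr\rceil .
\end{equation}
Neither $n$ nor $\n A$ appears. The method is Algorithm~1 of \cite{MP}. It
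uses no restarts or screening, and it knows none of the quantities in
\eqref{intro}.

Noise of scale $\gamma$ typically moves some constraint by about
$\gamma\log n$ or more. To keep a given problem feasible one therefore
takes $\gamma$ at most of order $1/\log n$, and \eqref{intro} should be
read as polylogarithmic in $n$. For linear programs whose matrix is
perturbed too, we also bound $R$. This gives the estimate
$\mathrm{poly}(d,\log n,1/\nu,1/p)\log(2/\e)$ for Gaussian noise of
standard deviation $\nu$. On a perturbed linear program in one variable,
PDA needs $\Omega(\sqrt n)$ iterations, and the diagonal preconditioning
of \cite{PC} does not help. Thus the linesearch reduces the dependence on
$n$ from polynomial to polylogarithmic.

Smoothed analysis was introduced by Spielman and Teng \cite{ST} for the
simplex method. Vershynin \cite{V} made their bound polylogarithmic in
$n$; see \cite{DH,BH} for later improvements, and \cite{BBHK} for a model
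that leaves the matrix unperturbed. Our result is a first-order
counterpart of Vershynin's theorem. The closest probabilistic bounds for
first-order methods that we know are polynomial in both dimensions. They
concern the perceptron \cite{BD}, gradient methods on perturbed zero-sum
games \cite{AS}, and restarted PDA on random linear programs \cite{X}.
Mirror-prox \cite{N} has a logarithmic dependence on the dimension of a
simplex, but its general bound is of order $1/\e$. Cutting-plane methods
and Clarkson's algorithm \cite{C} need few passes over the constraints
even in the worst case, but they maintain matrices or solve subproblems.
We do not claim to improve on them.

A linesearch is known to improve rates for gradient descent under
nonuniform smoothness \cite{VB}. Closer to our argument, Xiao and Zhang
\cite{XZ} use a homotopy to keep proximal gradient iterates sparse, so
that their linesearch sees only restricted eigenvalues. Here nothing is
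assumed about the submatrices of $A$, and the iterates need not always be
sparse. Instead, the noise ensures that many constraints can be nearly
active only where many are clearly violated. A rejection that leaves a
short step then forces a definite decrease of the energy, which can happen
only a limited number of times. We combine this with an error bound for
randomly shifted monotone operators that does not involve the ambient
dimension.

Section~\ref{sec:prelim} describes the problem and the noise.
Section~\ref{sec:ls} bounds the steps of the linesearch from below, and
Section~\ref{sec:linear} proves \eqref{intro}. Section~\ref{sec:lp} treats
linear programs with a perturbed matrix. The lower bounds are in
Section~\ref{sec:examples}.

\section{Preliminaries}\label{sec:prelim}

Norms without a subscript are Euclidean or operator norms. We consider
\begin{equation}\label{problem}
 \min_{x\in\R^d}\ g(x)-\lr{c,x}
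 \quad\text{subject to}\quad A_ix-b_i\in Q_i,\quad i=1,\dots,n,
\end{equation}
where
\begin{itemize}
\item $g\colon\R^d\to(-\infty,+\infty]$ is convex and lower
 semicontinuous, with $0\in\dom g$;
\item $A_i\in\R^{q\times d}$ and $\n{A_i}\le1$;
\item $Q_i\subset\R^q$ is closed and convex, and is neither empty nor
 all of $\R^q$.
\end{itemize}
The origin will be the starting point; any other fixed point of $\dom g$
can be translated there. Let $A$ and $b$ be obtained by stacking the
blocks, and put $Q=Q_1\times\dots\times Q_n$. The associated saddle
function is
\[
 \mathcal L(x,y)=g(x)-\lr{c,x}+\lr{Ax-b,y}-\sup_{v\in Q}\lr{v,y}.
\]
We write $\supp y$ for the set of nonzero blocks of $y=(y_1,\dots,y_n)$,
$\Pi_Q$ for the projection onto $Q$, and $\mathcal N_Q$ for its normal
cone. The operator
\[
 T(x,y)=\bigl(\partial g(x)+A^*y\bigr)\times
        \bigl(\mathcal N_Q^{-1}(y)-Ax\bigr)
\]
is maximal monotone, and $\hz=(\hx,\hy)$ is a saddle point if and only if
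$w:=(c,-b)\in T\hz$. We refer to \cite{BC} for standard facts on monotone
operators.

A random vector is called \emph{$\gamma$-smooth} if it has a positive
density whose logarithm is $(1/\gamma)$-Lipschitz. An example is any fixed
vector plus noise with density proportional to $e^{-\n u/\gamma}$; in
dimension one this is Laplace noise of scale $\gamma$. In
Sections~\ref{sec:prelim}--\ref{sec:linear}, the data $g$, $A$, $Q$ are
fixed, and
\[
 c,b_1,\dots,b_n\ \text{are independent and $\gamma$-smooth.}
\]
Working with such densities, and reducing Gaussian noise to them, is an
idea from \cite{DH}.

The signed distance to $Q_i$ is
\begin{equation}\label{signed}
 h_i(u)=\dist(u,Q_i)-\dist(u,\R^q\setminus Q_i)
 =\max_{\n v=1}\Bigl\{\lr{v,u}-\sup_{u'\in Q_i}\lr{v,u'}\Bigr\}.
\end{equation}
It is convex and $1$-Lipschitz, and it vanishes on the boundary of $Q_i$.
We measure the violation of constraint $i$ by
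$\eta_i(x)=h_i(A_ix-b_i)$, which is $1$-Lipschitz in $x$.

\begin{lemma}\label{transport}
(i) Let $\xi$ have density $\psi$ on $\R^D$, and let $G\colon\R^D\to\R^D$
be nonexpansive with $\psi\circ G\le\alpha\psi$. Then
$\Pr(\xi\in G(B))\le\alpha\Pr(\xi\in B)$ for every open or closed set $B$.

(ii) For all $i$, $x\in\R^d$, $t\in\R$ and $r>0$,
\[
 \Pr(\eta_i(x)\ge t-r)\le e^{r/\gamma}\Pr(\eta_i(x)\ge t).
\]
\end{lemma}
\begin{proof}
(i) The Jacobian determinant of $G$ has absolute value at most one. The
area formula gives
$\int_{G(B)}\psi\le\int_B\psi\circ G\le\alpha\int_B\psi$.

(ii) Let $G=\prox_{rh_i}$. This map is nonexpansive and moves each point
by at most $r$. If $v$ attains the maximum in \eqref{signed} at $u$, then
$v\in\partial h_i(u)$. Hence $u=G(u+rv)$ and $h_i(u+rv)\ge h_i(u)+r$. It
follows that $\{h_i\ge t-r\}\subset G(\{h_i\ge t\})$. Apply (i) to
$\xi=A_ix-b_i$.
\end{proof}

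\section{Linesearch}\label{sec:ls}

Algorithm~\ref{alg} is Algorithm~1 of \cite{MP}, written out for
\eqref{problem}. It tries the largest step allowed there, subject to an
upper bound $\tau_{\max}$. Such a bound is also used in \cite{MP} to prove
convergence of the whole sequence.

\begin{algorithm}[!ht]
\caption{\textit{PDAL for problem \eqref{problem}}}\label{alg}
\begin{algorithmic}
\STATE \textbf{Initialization:} Fix $0<\tau_0\le\tau_{\max}$, $\beta>0$
and $\mu,\delta\in(0,1)$. Put $x^0=0$, $y^1=0$, $\theta_0=1$.
\STATE \textbf{Iteration $k\ge1$:}
\STATE 1. Put
$x^k=\prox_{\tau_{k-1}g}\bigl(x^{k-1}+\tau_{k-1}(c-A^*y^k)\bigr)$.
\STATE 2. Start from
$\tau_k=\min\{\tau_{\max},\ \tau_{k-1}\sqrt{1+\theta_{k-1}}\}$.
\STATE \quad 2.a. With $\theta_k=\tau_k/\tau_{k-1}$ and
$\sigma_k=\beta\tau_k$, form
\begin{align*}
 \x^k&=x^k+\theta_k(x^k-x^{k-1}),\\
 y^{k+1}&=\sigma_k(I-\Pi_Q)\bigl(y^k/\sigma_k+A\x^k-b\bigr).
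\end{align*}
\STATE \quad 2.b. Accept the trial if
\begin{equation}\label{test}
 \sqrt\beta\,\tau_k\n{A^*(y^{k+1}-y^k)}\le\delta\n{y^{k+1}-y^k}.
\end{equation}
\STATE \qquad If it is rejected, replace $\tau_k$ by $\mu\tau_k$ and
repeat from 2.a.
\end{algorithmic}
\end{algorithm}

From now on $\tau_k$, $\x^k$ and $y^{k+1}$ denote the accepted values.
Constants $C$, $C_0$, $\kappa$, and those hidden in $\lesssim$, depend only
on $\tau_0,\tau_{\max},\beta,\mu,\delta$. The value of $C$ may change from
line to line.

For a saddle point $(\hx,\hy)$ define
\begin{align*}
 P(x)&=g(x)-g(\hx)-\lr{c-A^*\hy,x-\hx}\ge0,\\
 \Phi_k&=\n{x^k-\hx}^2+\beta^{-1}\n{y^k-\hy}^2
          +2\tau_{k-1}(1+\theta_{k-1})P(x^{k-1}),\\
 \Delta_k^2&=\n{\x^k-x^k}^2+\n{y^{k+1}-y^k}^2 .
\end{align*}
The following facts are Lemma~1 of \cite{MP} and the estimates obtained in
the proofs of its Theorems~1 and~2, in the numbering of the arXiv version.

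\begin{lemma}[Malitsky and Pock]\label{MPlemma}
Every linesearch is finite, and $\theta_k\le2$. For every saddle point and
every $k\ge1$,
\begin{equation}\label{descent}
 \Phi_{k+1}\le\Phi_k-\n{\x^k-x^k}^2
   -\frac{1-\delta^2}{\beta}\n{y^{k+1}-y^k}^2 .
\end{equation}
Moreover, $\mathcal L(X^N,\hy)-\mathcal L(\hx,Y^N)\le\Phi_1/(2s_N)$, where
\[
 s_N=\sum_{k=1}^N\tau_k,\qquad
 X^N=\frac{\tau_1\theta_1x^0+\sum_{k=1}^N\tau_k\x^k}{\tau_1\theta_1+s_N},
 \qquad Y^N=\frac1{s_N}\sum_{k=1}^N\tau_ky^{k+1}.
\]
\end{lemma}

We say that a saddle point has \emph{size at most $R$} if
$\n{\hx}^2+\Phi_1\le R^2$. For $g=0$ we have $P=0$ and $x^1=\tau_0c$, so
one can take $R=C(\n{\hx}+\n{\hy}+\n c)$. If there is a saddle point of
size at most $R$, then \eqref{descent} gives
\begin{equation}\label{bounded}
 \sum_{k\ge1}\Delta_k^2\lesssim R^2,\qquad
 \max\{\n{\hx},\n{\hy},\n{x^k},\n{\x^k},\n{y^k}\}\le C_0R,
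\end{equation}
where $C_0\ge1$.

Fix numbers $R\ge\gamma$ and $p\in(0,1)$, and let $m$ be as in
\eqref{intro}. Note that $d\lesssim m$. Write $A_J$ for the matrix formed
by the blocks with indices in $J$, and put
\[
 L=\max\Bigl\{1,\ \max_{|J|\le m}\n{A_J}\Bigr\}\le\sqrt m .
\]
Splitting an arbitrary $J$ into sets of at most $m$ indices gives
\begin{equation}\label{restricted}
 \n{A_J}^2\le L^2(1+|J|/m).
\end{equation}
We will show that $L$ takes over the role of $\n A$. The first step is a
uniform counting estimate, in the spirit of the sampling arguments of
\cite{HW,C}.

\begin{lemma}\label{count}
With probability at least $1-p$, for all $\n x\le C_0R$ and all integers
$j\ge1$,
\begin{equation}\label{doubling}
 \#\{i:\eta_i(x)\ge-j\gamma\}
 \lesssim e^j\bigl(m+\#\{i:\eta_i(x)\ge\gamma\}\bigr).
\end{equation}
\end{lemma}
\begin{proof}
The ball has a $\gamma$-net with at most $(3C_0R/\gamma)^d$ points. Put
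$m'=d\log(3C_0R/\gamma)+\log(2/p)\lesssim m$. For a point $x'$ of the net,
let
\[
 U_j=\#\{i:\eta_i(x')\ge-(j+1)\gamma\},\qquad
 V=\#\{i:\eta_i(x')\ge2\gamma\}.
\]
Lemma~\ref{transport}(ii) gives $\E U_j\le e^{j+3}\E V$. Each count is a
sum of independent indicators, so $\E e^{U_j}\le e^{2\E U_j}$ and
$\E e^{-V}\le e^{-\E V/2}$. By Markov's inequality, the bounds
\[
 U_j\le2\E U_j+m'+j\quad(j\ge1),\qquad \E V\le2(V+m')
\]
all hold outside an event of probability at most
$e^{-m'}(1+\sum_{j\ge1}e^{-j})\le2e^{-m'}$. With probability at least $1-p$
they hold at every point of the net, and then $U_j\lesssim e^j(V+m)$. If
$\n{x-x'}\le\gamma$, the left side of \eqref{doubling} is at most $U_j$,
and $V\le\#\{i:\eta_i(x)\ge\gamma\}$.
\end{proof}

The constraints that matter at iteration $k$ are those in
\[
 J_k=\supp y^{k+1}\cup\{i:\eta_i(\x^k)\ge-\gamma\}.
\]

\begin{theorem}\label{steps}
There are constants $\kappa,C>0$ with the following property. Suppose that
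the event of Lemma~\ref{count} occurs and that there is a saddle point of
size at most $R$. Then all but at most
\[
 N_0=C\,\frac{R^2}{\gamma^2}\min\Bigl\{\frac R\gamma,\ \log 2n\Bigr\}
\]
iterations of Algorithm~\ref{alg} satisfy
\begin{equation}\label{regular}
 \tau_k\ge\kappa/L,\qquad \Delta_k\le\gamma,\qquad |J_k|\le Cm .
\end{equation}
In particular,
$\mathcal L(X^N,\hy)-\mathcal L(\hx,Y^N)\lesssim LR^2/N$ for $N\ge2N_0$.
\end{theorem}

The number $N_0$ bounds the exceptions over the entire infinite run. Only
the randomness of $b$ is used in this theorem.

\begin{proof}
\emph{The size of $J_k$.} By the dual update,
\begin{equation}\label{dual}
 v_i^k:=A_i\x^k-b_i-\frac{y_i^{k+1}-y_i^k}{\sigma_k}\in Q_i,
 \qquad y_i^{k+1}\in\mathcal N_{Q_i}(v_i^k).
\end{equation}
Hence $\eta_i(\x^k)\le\n{y_i^{k+1}-y_i^k}/\sigma_k$ for every $i$. If
$y_i^{k+1}\ne0$, then $v_i^k$ lies on the boundary of $Q_i$, and the same
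bound holds for $|\eta_i(\x^k)|$. Each of the sets
\[
 \{i:\eta_i(\x^k)\ge\gamma\},\qquad
 \{i\in\supp y^{k+1}:\eta_i(\x^k)<-\gamma\}
\]
therefore has at most $\Delta_k^2/(\sigma_k\gamma)^2$ elements. Using
\eqref{doubling} with $j=1$, we get
\begin{equation}\label{Jsize}
 |J_k|\lesssim m+\frac{\Delta_k^2}{\tau_k^2\gamma^2}.
\end{equation}
As $L^2\le m$, the third condition in \eqref{regular} follows from the
first two. By \eqref{bounded}, the second condition fails at most
$CR^2/\gamma^2$ times. It remains to count the failures of the first.

\emph{The cost of a rejection.} Suppose that iteration $k$ rejects a
trial. The last rejected step is $\tau_k/\mu$, and its extrapolated point
is $\x'=x^k+(\x^k-x^k)/\mu$. Let $y'$ be its dual point. A block with
$y_i^k=0$ and $\eta_i(\x')\le0$ has $y_i'=0$.

Assume that $\Delta_k\le\mu\gamma$. Then $\n{\x'-\x^k}\le\gamma$, so
$y'-y^k$ is supported in $J=J_{k-1}\cup J_k$. Here we set $J_0=\emptyset$
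and $\Delta_0=0$. Since $y'$ fails \eqref{test},
\[
 \delta^2<\frac{\beta\tau_k^2}{\mu^2}\n{A_J}^2
 \lesssim\tau_k^2L^2+\frac{\Delta_{k-1}^2+\Delta_k^2}{\gamma^2}.
\]
The second inequality uses \eqref{restricted}, \eqref{Jsize}, $L^2\le m$
and $\tau_k\le2\tau_{k-1}$. Choose $\kappa\le\min\{\tau_0,\mu^2\}$ small
enough, and call an iteration \emph{short} if $\tau_k<\kappa/L$. Then every
short iteration with a rejection satisfies
\[
 \Delta_{k-1}^2+\Delta_k^2\ge\kappa\gamma^2 .
\]
This is also true when $\Delta_k>\mu\gamma$, because $\kappa\le\mu^2$. By
\eqref{bounded}, there are at most $CR^2/\gamma^2$ such iterations.

\emph{Recovery after a rejection.} All points $\x^k$, and all last
rejected points $\x'$, are within $CR$ of $\hx$. Since $y^1=0$, all the
corresponding dual points are supported in
$\hat J=\{i:\eta_i(\hx)\ge-CR\}$. No constraint is violated at $\hx$, so
\eqref{doubling} gives $|\hat J|\lesssim me^{CR/\gamma}$. Thus
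$\n{A_{\hat J}}^2\lesssim\min\{L^2e^{CR/\gamma},n\}$. An iteration with a
rejection has $\sqrt\beta\,\tau_k\n{A_{\hat J}}>\mu\delta$, and an
iteration without one has $\tau_k\ge\tau_{k-1}$. By induction,
\begin{equation}\label{floor}
 \tau_k\gtrsim\max\{L^{-1}e^{-CR/\gamma},\ n^{-1/2}\}
 \qquad\text{for all }k.
\end{equation}

Consider a maximal run of consecutive short iterations without rejections.
Since $\tau_0\ge\kappa/L$, it directly follows a short iteration with a
rejection. Within the run $\theta_k\ge1$, and the bound $\tau_{\max}$ is
inactive. From its second iteration on, the step therefore grows by a
factor of at least $\sqrt2$. By \eqref{floor}, the run has length at most
$C\min\{R/\gamma,\log2n\}$. This proves the bound $N_0$.

Finally, $s_N\ge\kappa N/(2L)$ for $N\ge2N_0$, and the ergodic estimate
follows from Lemma~\ref{MPlemma}.
\end{proof}

\begin{remark}
If the first $N$ iterations contain $r$ rejections, then
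$\tau_N\le2^N\mu^r\tau_0$. By \eqref{floor}, $r\lesssim N+\log2n$. Our
iteration bounds thus also bound the number of products with $A$ and $A^*$
and of proximal evaluations, up to a constant factor and this logarithm.
\end{remark}

\section{Linear convergence}\label{sec:linear}

To pass from long steps to a linear rate we need an error bound. Maximal
monotone operators are differentiable almost everywhere in the interior of
their domains \cite{M}; see \cite{AA} for an approach through Minty's
parametrization. The next lemma is a quantitative statement in this
direction. For sparse differences its constant does not depend on the
dimension.

\begin{lemma}\label{error}
Let $S$ be maximal monotone on $\R^D$, with
$\dom S\subset\{z:\n z_1\le\rho\}$. Let $w$ have a positive density $\psi$
such that $|\log\psi(u)-\log\psi(u')|\le\n{u-u'}_1/\gamma$. Fix $s\ge1$.
With probability at least $1-p$,
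\[
 \n{z-\hz}\le\frac{Cs\rho}{\gamma p}\dist(w,Sz)
\]
for all $\hz\in S^{-1}w$ and all $z\in\dom S$ such that $z-\hz$ has at
most $s$ nonzero coordinates. The constant $C$ is absolute.
\end{lemma}
\begin{proof}
Put
\[
 \lambda=\frac1{64s},\qquad t=\frac{\lambda\gamma p}{5e^6\rho},\qquad
 F=t(S+tI)^{-1}.
\]
By Minty's theorem $F$ is defined everywhere, and $F(w'+tz)=tz$ whenever
$w'\in Sz$. Monotonicity of $S$ gives
\begin{equation}\label{firm}
 \n{F(u)-F(u')}^2\le\lr{F(u)-F(u'),u-u'}.
\end{equation}
In particular, $F$ and $I-F$ are nonexpansive, and $\partial_iF_i\ge0$
almost everywhere. Since $\n F_1\le t\rho$ and
$|\partial_i\psi|\le\psi/\gamma$, integration by parts yields
\begin{equation}\label{div}
 \sum_{i=1}^D\int(\partial_iF_i)\,\psi
 =-\sum_{i=1}^D\int F_i\,\partial_i\psi\le\frac{t\rho}\gamma .
\end{equation}

Let $B_i$ be the open set of points $u$ such that
\[
 \frac{F_i(u+re_i)-F_i(u)}r>\lambda\quad\text{for some }r\ne0 .
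\]
Such an $r$ satisfies $|r|<2t\rho/\lambda\le\gamma$. Fix a line parallel
to $e_i$. On this line, $B_i$ is covered by intervals $\omega$ of length
less than $\gamma$ with $\int_\omega\partial_iF_i>\lambda|\omega|$. By
Vitali's covering lemma, it is also covered by the fivefold dilations
$5\omega$ of a disjoint subfamily. For each of these,
\[
 \int_{5\omega}\psi\le5e^5|\omega|\min_\omega\psi
 \le\frac{5e^5}\lambda\int_\omega(\partial_iF_i)\,\psi .
\]
Sum over the subfamily, integrate over the lines, and sum over $i$. By
\eqref{div}, the set $B=\bigcup_iB_i$ satisfies
$\Pr(w\in B)\le5e^5t\rho/(\lambda\gamma)=p/e$. Also
$\psi(u-F(u))\le e^{t\rho/\gamma}\psi(u)\le e\,\psi(u)$.
Lemma~\ref{transport}(i) therefore gives
\[
 \Pr\bigl(w\in(I-F)(B)\bigr)\le p .
\]

Suppose that $w\notin(I-F)(B)$. Take $z\ne\hz$ as in the statement, and
any $w'\in Sz$. The point $u=w+t\hz$ is not in $B$, because $(I-F)(u)=w$.
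Put
\[
 h=t(z-\hz),\qquad v=w'-w+h,\qquad\text{so that}\quad h=F(u+v)-F(u).
\]
Since $h\ne0$, we have $v\ne0$. Choose $i$ with $|h_i|\ge\n h/\sqrt s$, and
let
\[
 r=2\sqrt s\,\n v\operatorname{sign}h_i,\qquad h'=F(u+re_i)-F(u).
\]
From \eqref{firm} and $u\notin B_i$ we get
$\n{h'}^2\le rh'_i\le\lambda r^2$. Monotonicity of $F$ at the points
$u+re_i$ and $u+v$ gives
\[
 0\le\lr{h'-h,re_i-v}
 \le\lambda r^2+\sqrt\lambda\,|r|\,\n v-2\n v\n h+\n v\n h .
\]
Hence $\n h\le(4\lambda s+2\sqrt{\lambda s})\n v\le\n v/2$. As
$\n v\le\n{w'-w}+\n h$, we conclude that $t\n{z-\hz}\le\n{w'-w}$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $R\ge\gamma$ and $p\in(0,1/2)$. With probability at least $1-2p$ the
following holds. If \eqref{problem} has a saddle point $(\hx,\hy)$ of size
at most $R$, then Algorithm~\ref{alg} satisfies, for all $N\ge N_0$,
\[
 \n{x^{N+1}-\hx}^2+\frac1\beta\n{y^{N+1}-\hy}^2
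 \le R^2\exp\Bigl(-\frac{\gamma^2p^2\,(N-N_0)}{Cq^3m^3L^2R^2}\Bigr).
\]
\end{theorem}

Since $L^2\le m$, this gives \eqref{intro}. No smoothness, strong
convexity or polyhedrality is required of $g$ or of the sets $Q_i$.

\begin{proof}
Let $s=Cqm$ and $\rho=2C_0R\sqrt s$, with $C$ large enough for the support
bounds below. Let $Z$ be the $\ell_1$-ball of radius $\rho$ in
$\R^{d+qn}$, and put $S=T+\mathcal N_Z$. The domain of $\partial g$ is
dense in $\dom g$, and $\mathcal N_Q^{-1}(0)=Q$. Thus $\dom T$ meets the
interior of $Z$, and $S$ is maximal monotone. It does not depend on $b$ or
$c$, and $Tz\subset Sz$ for $z\in Z$. The vector $w=(c,-b)$ satisfies the
hypothesis of Lemma~\ref{error}. We work on the intersection of the events
of Lemmas~\ref{count} and~\ref{error}. The error bound then holds with the
constant
\[
 H=\frac{C(qm)^{3/2}R}{\gamma p}\ge1 .
\]

Fix an iteration that satisfies \eqref{regular}, and let
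$z=(x^k,y^{k+1})$. We have $|\supp y^{k+1}|\lesssim m$. A block $\hy_i$ can
be nonzero only if $\eta_i(\hx)=0$, so \eqref{doubling} gives
$|\supp\hy|\lesssim m$. Consequently $z$, $\hz$ and $z-\hz$ each have at
most $s$ nonzero coordinates. By \eqref{bounded}, both $z$ and $\hz$ lie in
$Z$.

Next we construct a small residual at $z$. Put
\[
 r^x=A^*(y^{k+1}-y^k)-(\x^k-x^k)/\tau_k .
\]
Since $(\x^k-x^k)/\tau_k=(x^k-x^{k-1})/\tau_{k-1}$, the primal update gives
\begin{equation}\label{subgradient}
 c+r^x-A^*y^{k+1}\in\partial g(x^k).
\end{equation}
By \eqref{test}, $\n{r^x}\lesssim\Delta_k/\tau_k\lesssim L\Delta_k$. Define
$r^y$ by
\[
 r_i^y=A_i(\x^k-x^k)-(y_i^{k+1}-y_i^k)/\sigma_k\quad(i\in J_k),
 \qquad r_i^y=0\quad(i\notin J_k).
\]
By \eqref{restricted} and \eqref{regular}, $\n{r^y}\lesssim L\Delta_k$. We
claim that
\begin{equation}\label{normal}
 Ax^k-b+r^y\in\mathcal N_Q^{-1}(y^{k+1}).
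\end{equation}
For the blocks in $J_k$ this is \eqref{dual}. Any other block has
$y_i^{k+1}=0$ and $\eta_i(x^k)\le\eta_i(\x^k)+\Delta_k<0$, so
$A_ix^k-b_i\in Q_i=\mathcal N_{Q_i}^{-1}(0)$. This proves the claim.
Together, \eqref{subgradient} and \eqref{normal} say that
$w+(r^x,r^y)\in Tz$. Lemma~\ref{error} now gives
\begin{equation}\label{close}
 \n{z-\hz}\lesssim HL\Delta_k .
\end{equation}

Two more estimates are needed to control $\Phi_{k+1}$. First,
\eqref{subgradient} can be written as
$x^k=\prox_{\tau_kg}(x^k+\tau_k(c+r^x-A^*y^{k+1}))$. Comparing with the
definition of $x^{k+1}$, we obtain
\[
 \n{x^{k+1}-x^k}\le\tau_k\n{r^x}\lesssim\Delta_k .
\]
Second, \eqref{normal} and monotonicity of $\mathcal N_Q^{-1}$ imply
$\lr{A(x^k-\hx)+r^y,y^{k+1}-\hy}\ge0$. With the subgradient inequality for
\eqref{subgradient}, this gives
\[
 P(x^k)\le\lr{r^x-A^*(y^{k+1}-\hy),x^k-\hx}
 \le\lr{(r^x,r^y),z-\hz}\lesssim HL^2\Delta_k^2 .
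\]
Since $\tau_k(1+\theta_k)\le3\tau_{\max}$, these two estimates and
\eqref{close} show that $\Phi_{k+1}\lesssim H^2L^2\Delta_k^2$. By
\eqref{descent},
\[
 \Bigl(1+\frac1{CH^2L^2}\Bigr)\Phi_{k+1}\le\Phi_k .
\]
Theorem~\ref{steps} says that this holds for all but at most $N_0$
iterations. In the remaining ones $\Phi_k$ does not increase, and
$\Phi_1\le R^2$. The result follows.
\end{proof}

\begin{remark}\label{nocap}
The finiteness of $\tau_{\max}$ was used only to bound the coefficient of
$P(x^k)$. If $g=0$, then $P=0$, and one can take $\tau_{\max}=\infty$. This
is the trial step used in the experiments of \cite{MP}.
\end{remark}

\begin{remark}
With $g=0$, Theorem~\ref{main} covers linear, second-order cone and
semidefinite programs with many small blocks. With $g=\frac12\n\cdot^2$
and $Q_i=(-\infty,0]$, the dual problem is
$\min_{y\ge0}\frac12\n{A^*y-c}^2+\lr{b,y}$. It includes nonnegative least
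squares and, after splitting signs, the Lasso, in both cases with
perturbed observations and perturbed linear weights. Our argument needs
the linesearch to act on the sparse variable $y$. For least squares,
\cite{MP} places it on the other variable in order to save matrix-vector
products.
\end{remark}

\section{Linear programs with a perturbed matrix}\label{sec:lp}

For an arbitrary fixed matrix the solution can be arbitrarily large, so
Theorem~\ref{main} involves $R$. We now remove this parameter for
\begin{equation}\label{lp}
 \max_{x\in\R^d}\ \lr{c,x}\quad\text{subject to}\quad
 \lr{a_i,x}\le b_i,\quad i=1,\dots,n,
\end{equation}
when all data are perturbed. This is \eqref{problem} with $g=0$, $q=1$ and
$Q_i=(-\infty,0]$. We need to know that the boundary of a random convex
hull is unlikely to pass close to the origin. Estimates of this kind are
familiar from the analysis of the simplex method \cite{V}; we prove the
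version that we use.

\begin{lemma}\label{hull}
Let $v_1,\dots,v_N\in\R^D$ be random points whose $ND$ coordinates are
independent and $\gamma$-smooth. Let $W$ be a fixed nonempty closed convex
set, and put $K=\conv\{v_1,\dots,v_N\}+W$. For every $s>0$,
\[
 \Pr\bigl(\dist(0,\partial K)\le s\bigr)\lesssim D^{5/2}s/\gamma .
\]
\end{lemma}
\begin{proof}
Let $K'$ be the closed $s$-neighborhood of $K$. For a signed coordinate
vector $u$, put $t^*=\sup\{t:tu\in K'\}$. Suppose that
$\dist(0,\partial K)\le s$. Then $0\in K'$, and a unit outer normal $x$ of
$K$ at a nearest boundary point satisfies $\lr{x,\cdot}\le2s$ on $K'$. One
of the $2D$ choices of $u$ has $\lr{x,u}\ge D^{-1/2}$. For this choice,
$0\le t^*\le r:=2s\sqrt D$. It is therefore enough to show that, for each
fixed $u$,
\[
 \Pr(0\le t^*\le r)\le2(D+1)r/\gamma .
\]

Condition on all coordinates except $\xi_i=\lr{v_i,u}$. Then $t^*$ is the
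supremum of a fixed family of functions of the form
$\sum_i\lambda_i\xi_i+\text{const}$, with $\lambda$ in the unit simplex.
Either $t^*$ is infinite for all $\xi$, and there is nothing to prove, or
it is a Lipschitz function of $\xi$ with $\sum_i\partial_it^*=1$ almost
everywhere. In the second case, let $t_i^*\in[-\infty,t^*]$ be the value
obtained after deleting $v_i$. It does not depend on $\xi_i$. Since $K'$
is closed, $t^*u\in K'$. By Carath\'eodory's theorem, $t_i^*\ne t^*$ for
at most $D+1$ indices.

Take a smooth nondecreasing function $\phi\colon\R\to[0,2r]$ that is
constant near $\pm\infty$ and has $\phi'\ge1$ on $[0,r]$. Integration by
parts gives
\begin{align*}
 \Pr(0\le t^*\le r)\le\E\phi'(t^*)
 &=\sum_i\E\,\partial_i\bigl[\phi(t^*)-\phi(t_i^*)\bigr]\\
 &\le\frac1\gamma\sum_i\E\,|\phi(t^*)-\phi(t_i^*)|
 \le\frac{2(D+1)r}\gamma .\qedhere
\end{align*}
\end{proof}

Let $M=n(d+1)+d$ be the number of entries in the data of \eqref{lp}, and
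put $\ell=\sqrt{2\log(2M/p)}$.

\begin{theorem}\label{gaussian}
Let $p\in(0,1/5)$. Start from any vectors $(a_i,b_i)$ and $c$ of norm at
most $1/2$. Add independent Gaussian noise of standard deviation
$\nu\le1/(2\ell\sqrt{d+1})$ to every entry. With probability at least
$1-5p$, either \eqref{lp} has no solution, or there is a primal-dual
solution $\hz$ such that $\n{(x^N,y^N)-\hz}\le\e$ for all $\e\in(0,1)$ and
all
\[
 N\ge C\Bigl(\frac{d\log2n}{\nu p}\Bigr)^{\alpha}\log\frac2\e .
\]
Here $\alpha$ is an absolute constant, and $\tau_{\max}=\infty$ is allowed.
\end{theorem}

The upper bound on $\nu$ serves to keep the perturbed data normalized.

\begin{proof}
Modify the standard Gaussian density by continuing its logarithm linearly
outside $[-\ell,\ell]$, and normalize it. The result is $(1/\ell)$-smooth,
and its normalizing factor is at most $1+e^{-\ell^2/2}=1+p/(2M)$. Let
$\Omega$ be the event that all $M$ standardized noise variables lie in
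$[-\ell,\ell]$. Under the Gaussian law, $\Omega$ fails with probability at
most $p/2$. On $\Omega$, the joint Gaussian density is at most
$(1+p/(2M))^M\le2$ times the modified one. It thus suffices to show that,
under the modified law, the conclusion fails on $\Omega$ with probability
at most $2p$.

Under that law every entry, and also the vector $c$, is $\gamma$-smooth
for $\gamma=\nu/(\ell\sqrt d)$. On $\Omega$, the vectors $(a_i,b_i)$ and
$c$ have norm at most one. Define
\[
 K_1=\conv\{(-a_i,b_i):i\le n\}+\R_+(0,1),\qquad
 K_2=\conv\{-c,a_1,\dots,a_n\}.
\]
Take $s=\gamma p/(Cd^{5/2})\le1$. By Lemma~\ref{hull}, with probability at
least $1-p$ both boundaries are at distance more than $s$ from the origin.
Suppose that this holds, that $\Omega$ occurs, and that $(\hx,\hy)$ is a
primal-dual solution.

The functional $\lr{(\hx,1),\cdot}$ is nonnegative on $K_1$. The origin is
thus not interior to $K_1$, and so $\dist(0,K_1)>s$. By separation there
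is a unit vector $(x,t)$ with $t\ge0$ and $tb_i-\lr{a_i,x}\ge s$ for all
$i$. Since $|b_i|\le1$, the point $x^\circ=x/(t+s/2)$ satisfies
\[
 \n{x^\circ}\le2/s,\qquad b_i-\lr{a_i,x^\circ}\ge s/3\quad\text{for all }i.
\]
Next, $c=\sum_i\hy_ia_i$ with $\hy\ge0$, so $0\in K_2$. Hence $K_2$
contains the ball of radius $s$ about the origin. Using
$\lr{c,\hx}\ge\lr{c,x^\circ}$ and then strong duality, we get
\begin{gather*}
 s\n{\hx}\le\max\bigl\{-\lr{c,\hx},\ \max_i\lr{a_i,\hx}\bigr\}\le2/s,\\
 \tfrac s3\n{\hy}_1\le\lr{\hy,b-Ax^\circ}=\lr{c,\hx-x^\circ}\le4/s^2 .
\end{gather*}
The saddle point therefore has size at most $R=Cs^{-3}$.

This value of $R$ is deterministic. Conditional on any matrix $A$ whose
rows have norm at most one, apply Theorem~\ref{main} and
Remark~\ref{nocap} with $p/2$ in place of $p$. This adds at most $p$ to the
failure probability. The quantities $R$, $1/\gamma$ and $m$ are bounded by
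polynomials in $d\log(2n)/(\nu p)$, which completes the proof.
\end{proof}

\section{Examples}\label{sec:examples}

The next three examples show that both the linesearch and the noise are
needed, and that the power of $\gamma$ in the linear rate is sharp for
Algorithm~\ref{alg}.

\subsection{Fixed steps and diagonal preconditioning}

Let $n\ge5$, and consider
\begin{equation}\label{example}
 \max_{x\in\R}\ cx\quad\text{subject to}\quad x\le b_i,\quad i=1,\dots,n.
\end{equation}
Each of $c,b_1,\dots,b_n$ equals $1$ plus independent Laplace noise of
scale $\gamma=1/(4\log n)$. With probability at least $1-(n+1)/n^2$, all of
them lie in $[1/2,3/2]$. The solution is then $\hx=b_j$, $\hy=ce_j$, where
$j$ is the almost surely unique index of the smallest $b_i$. Its size is
bounded by a constant. For fixed $p$ and $\e$, Theorem~\ref{main} shows
that PDAL needs $O(\log^3n)$ iterations.

PDA with a primal step $\tau$ and diagonal dual steps $\sigma_i$, started
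from $x^0=0$ and $y^1=0$, is
\[
 x^k=x^{k-1}+\tau\Bigl(c-\sum_iy_i^k\Bigr),\qquad
 y_i^{k+1}=\bigl(y_i^k+\sigma_i(2x^k-x^{k-1}-b_i)\bigr)_+ .
\]
The norm condition of \cite{CP,PC} requires $\tau\sum_i\sigma_i\le1$.

\begin{theorem}
Let the steps satisfy $\tau\sum_i\sigma_i\le1$ and be chosen independently
of $b$. With probability at least $1/2$, PDA on \eqref{example} has
$\n{y^N-\hy}\ge1/4$ for all $N\le\sqrt{n/8}$. The same holds for every
convex combination of these iterates.
\end{theorem}
\begin{proof}
The index $j$ is uniformly distributed, so $\tau\sigma_j\le4/n$ with
probability at least $3/4$. With probability at least $1/2$, this holds and
all data lie in $[1/2,3/2]$. Since $y^k\ge0$, we then have
$x^k-x^{k-1}\le\tau c$, and hence $2x^k-x^{k-1}\le(k+1)\tau c$. As $b_j>0$,
\[
 y_j^N\le\tau\sigma_jc\sum_{k=1}^{N-1}(k+1)\le\frac{4cN^2}n\le\frac c2 .
\]
But $\hy_j=c\ge1/2$. The bound on the $j$th coordinate is preserved under
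convex combinations.
\end{proof}

If all $\sigma_i$ are equal, then $\tau\sigma_j\le1/n$ automatically. In
that case the conclusion holds even when the ratio of the steps is tuned
with full knowledge of the data.

\subsection{Unperturbed data}

Let $d=2$, let $g$ be the indicator of $\{x:x_1=0\}$, and take
\[
 c=(0,1),\qquad A_i=2^{-1/2}(1,n^{-1/2}),\qquad b_i=0,\qquad
 Q_i=(-\infty,0].
\]
The saddle points are given by $\hx=0$ and $\hy\ge0$ with
$\sum_i\hy_i=\sqrt{2n}$. Every dual solution has norm at least $\sqrt2$,
and the constant one has norm exactly $\sqrt2$. Thus \eqref{bounded} holds
with $R\lesssim1$.

By symmetry, each $y^k$ in Algorithm~\ref{alg} is a constant vector. If
$y^{k+1}\ne y^k$, the test \eqref{test} therefore forces
$\tau_k\lesssim n^{-1/2}$. Since the first coordinate of $\x^k$ is zero,
$\n{A\x^k}\le\n{\x^k}\lesssim1$, and so
$\n{y^{k+1}-y^k}\le\sigma_k\n{A\x^k}\lesssim n^{-1/2}$. Hence PDAL needs
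$\Omega(\sqrt n)$ iterations to come within distance one of any dual
solution.

\subsection{The noise level}

Take $d=n=q=1$, $g=0$, $Q_1=\{0\}$ and $A=\gamma\le1$. Let $b$ and $c$ be
centered Laplace variables of scale $\gamma$. Then $\hx=b/\gamma$ and
$\hy=c/\gamma$ are standard Laplace variables. With probability at least
$1/2$, both $\Phi_1$ and the size of the saddle point are of order one. The
updates read
\begin{gather*}
 \x^k-x^k=-\tau_k\gamma(y^k-\hy),\qquad
 y^{k+1}-y^k=\beta\tau_k\gamma(\x^k-\hx),\\
 x^{k+1}-x^k=-\tau_k\gamma(y^{k+1}-\hy).
\end{gather*}
Expanding the squares gives
\[
 \Phi_{k+1}-\Phi_k
 =|x^{k+1}-\x^k|^2-|\x^k-x^k|^2-\beta^{-1}|y^{k+1}-y^k|^2 .
\]
For finite $\tau_{\max}$ it follows that
$\Phi_{k+1}\ge(1-C\gamma^2)\Phi_k$. Thus, as $\gamma\to0$, the factor
$\gamma^2$ in the exponent of Theorem~\ref{main} cannot be improved.

\section{Conclusion}

On a perturbed convex program, the steps of the Malitsky--Pock linesearch
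are limited by the norm of about $d\log(R/\gamma)$ constraints, except in a
bounded number of iterations. This yields a linear rate that does not
depend on the total number of constraints, and a polylogarithmic smoothed
bound for linear programming. Fixed steps chosen from the operator norm
admit no such bound.

The guarantees concern the perturbed problem when it has a saddle point,
and they hold with high probability rather than in expectation. We have
not optimized the powers of $d$, $q$ and $1/p$. Their correct values, and
a comparable bound for detecting infeasibility, are left open.

\end{document}
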